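# WHICH PROGRAMS HAVE A COHYPOMONOTONE KARUSH–KUHN–TUCKER OPERATOR?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local maximal cohypomonotonicity of the Karush–Kuhn–Tucker operator is a known sufficient condition for the viability and convergence of the proximal method of multipliers. It is characterized here for the minimization of $f_0+g\circ F$ in finite dimension, with $f_0$ and $F$ of class $C^2$ and $g$ convex. The condition holds with constant $\rho>0$ if and only if, within a fixed neighborhood, proximal steps are unique for all pairs of primal and dual step sizes larger than $\rho$. The Hessians of the augmented Lagrangians then have a constant Morse index. At a local minimizer $\bar x$ such that $g$ is $C^2$-partly smooth at $F(\bar x)$, this index vanishes, with no constraint qualification, and the condition is equivalent to variational sufficiency at the same level $\rho$. This equivalence covers nonlinear, second order cone, and semidefinite programs, but it fails for general convex $g$. For nonlinear programs, an explicit necessary and sufficient test is obtained.

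**Key words.** augmented Lagrangian, cohypomonotone operator, critical group, Morse index, partial smoothness, proximal method of multipliers, variational sufficiency

**AMS subject classifications.** 47H04, 49J53, 90C26, 90C30

## 1. Introduction.

Let $f_0\colon\mathbb R^N\to\mathbb R$ and $F\colon\mathbb R^N\to\mathbb R^m$ be of class $C^2$, and let $g\colon\mathbb R^m\to\,]-\infty,+\infty]$ be proper, lower semicontinuous, and convex, with conjugate $g^*$. Set $\mathcal H=\mathbb R^N\times\mathbb R^m$ and $l(x,y)=f_0(x)+\langle y,F(x)\rangle$. The Karush–Kuhn–Tucker (KKT) points of the problem

$$\text{minimize}\quad f_0(x)+g(F(x))\tag{1.1}$$

are the zeros of the operator

$$L\colon\mathcal H\rightrightarrows\mathcal H\colon(x,y)\mapsto\{\nabla_xl(x,y)\}\times\big(\partial g^*(y)-F(x)\big).$$

For $\tau>0$, the augmented Lagrangian is

$$l_\tau(x,b)=f_0(x)+\min_{u\in\mathbb R^m}\Big(g(F(x)+u)-\langle b,u\rangle+\frac\tau2\|u\|^2\Big).$$

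A *proximal step* with center $(a,b)\in\mathcal H$ and step sizes $\sigma,\tau>0$ is a point $((x,y),(v,u))\in\operatorname{gph}L$ such that

$$x+\sigma v=a\quad\text{and}\quad y+\tau u=b.$$

Equivalently, $x$ is a stationary point of $l_\tau(\cdot,b)+\|\cdot-a\|^2/(2\sigma)$ and $y=\operatorname{prox}_{\tau g^*}(b+\tau F(x))$. Iterating such steps with $\sigma=\tau$ gives the proximal method of multipliers [20]. We fix a KKT point $\bar p=(\bar x,\bar y)$ and compare three properties.

**DEFINITION 1.1.** *Let $\rho>0$.*

- $(\mathrm C_\rho)$ Local maximal $\rho$-cohypomonotonicity [4, Definition 2.2]: *there exist a neighborhood $U$ of $(\bar p,0)$ and an operator $\bar L$ such that $\bar L^{-1}+\rho\,\mathrm{Id}$ is maximal monotone and $U\cap\operatorname{gph}\bar L=U\cap\operatorname{gph}L$.*
- $(\mathrm U_\rho)$ Uniqueness of steps: *there exists a neighborhood $U$ of $(\bar p,0)$ which, for every center and all $\sigma,\tau>\rho$, contains at most one proximal step.*
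- $(\mathrm V_\rho)$ Variational sufficiency at level $\rho$: *there exists a ball around $\bar x$ on which $l_\rho(\cdot,b)$ is convex for every $b$ near $\bar y$.*

Pennanen [17] based a local analysis of multiplier methods on cohypomonotonicity. Inexact steps were treated in [11], and Combettes and Pennanen [4] proved viability and convergence of inexact relaxed iterations. In [4], $(\mathrm C_\rho)$ is verified by way of Robinson's strong regularity [19], and the value of $\rho$ is left unspecified. It is natural to ask which programs actually satisfy $(\mathrm C_\rho)$, and with which $\rho$.

Much is known about neighboring questions. Global cohypomonotonicity is characterized by a metric inequality on the resolvent in [2], and it keeps the eigenvalues of a Jacobian out of an open disc [9]. For nonlinear programs, strong stability is described by Kojima's stationary index [14]. At a local minimizer, strong regularity amounts to linear independence of the active gradients together with the strong second order sufficient condition [6]; composite versions appear in [3, 8]. These stability results concern isolated solutions and involve a constraint qualification, whereas $(\mathrm C_\rho)$ requires neither.

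A second local theory of multiplier methods is due to Rockafellar [21, 22]. His variational sufficient condition holds if and only if $(\mathrm V_\rho)$ does for some $\rho$ [21, Theorem 1]. Second order characterizations under qualification conditions are given in [13]. The implications $(\mathrm V_\rho)\Rightarrow(\mathrm C_\rho)\Rightarrow(\mathrm U_\rho)$ follow easily from the works just cited.

This paper is about the converses, which do not seem to have been studied. Section 2 contains preliminary material. In section 3 we prove that $(\mathrm U_\rho)\Rightarrow(\mathrm C_\rho)$ at every KKT point, so that uniqueness of the steps already forces convergence. The proof attaches a Morse index to $\bar p$. In section 4 we prove that $(\mathrm C_\rho)\Rightarrow(\mathrm V_\rho)$ at a local minimizer if $g$ is $C^2$-partly smooth at $F(\bar x)$ or the multiplier is unique, and we show that this can fail otherwise. Section 5 treats nonlinear programs.

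Throughout, primes denote derivatives, $\Delta$ denotes the difference of a quantity between two points, and $B(x;\eta)$ is a closed ball. The distance to a set $C$ is $d_C$ and the projection onto it is $P_C$. Finally, $\mathcal S_{k,\rho}$ is the set of symmetric $N\times N$ matrices with $k$ eigenvalues in $]-\infty,-1/\rho]$ and $N-k$ eigenvalues in $[0,+\infty[$.

## 2. Augmented Hessians and critical groups.

For $\omega=(x,\zeta)\in\mathcal H$, set

$$y=\operatorname{prox}_{g^*}\zeta,\quad z=\zeta-y,\quad v=\nabla_xl(x,y),\quad u=z-F(x),$$

and let $p(\omega)=(x,y)$ and $w(\omega)=(v,u)$. Subscripts and accents on $\omega$ are inherited by these letters. By Minty's theorem, $(p,w)$ is a locally Lipschitz bijection from $\mathcal H$ onto $\operatorname{gph}L$. Its inverse is the restriction of the smooth mapping

$$\pi\colon((x,y),(v,u))\mapsto(x,y+u+F(x)).$$

We write $\bar\omega=\pi(\bar p,0)$, $\bar z=F(\bar x)$, and

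$$\Phi_{\sigma,\tau}(\omega)=(x+\sigma v,\;y+\tau u).$$

Thus $(\mathrm U_\rho)$ says that the mappings $(\Phi_{\sigma,\tau})_{\sigma,\tau>\rho}$ are injective on a common neighborhood of $\bar\omega$.

Let $\mathcal D$ be the set of those $\omega$ for which $\operatorname{prox}_{g^*}$ is differentiable at $\zeta$. It has full measure. Since $\operatorname{prox}_{g^*}$ is the nonexpansive gradient of a convex function, its derivative $Q$ is symmetric and $0\preceq Q\preceq\mathrm{Id}$. For $\omega\in\mathcal D$, define

$$W_\tau=\tau Q\big(Q+\tau(\mathrm{Id}-Q)\big)^{-1},\qquad H_\tau(\omega)=\nabla^2_{xx}l(x,y)+F'(x)^\top W_\tau F'(x).$$

These symmetric matrices are continuous and nondecreasing in $\tau$. Moreover, for every $d\in\mathbb R^m$,

$$Q\dot\zeta=\tau\big(d-(\mathrm{Id}-Q)\dot\zeta\big)\ \text{ has a unique solution }\dot\zeta,\text{ and }Q\dot\zeta=W_\tau d.\tag{2.1}$$

The derivatives at $\omega\in\mathcal D$ in a direction $\dot\omega=(\dot x,\dot\zeta)$ are

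$$\dot y=Q\dot\zeta,\quad\dot u=(\mathrm{Id}-Q)\dot\zeta-F'(x)\dot x,\quad\dot v=\nabla^2_{xx}l(x,y)\dot x+F'(x)^\top\dot y.\tag{2.2}$$

**LEMMA 2.1.** *Let $\tau>0$ and $\sigma\ge0$.*

- (i) *$\Phi_{0,\tau}$ is a locally bi-Lipschitz bijection of $\mathcal H$, and $\Phi_{0,\tau}^{-1}(x,b)$ is continuous in $(x,b,\tau)$. The function $l_\tau$ is $C^1$ and concave in $b$, and $\nabla l_\tau(x,y+\tau u)=(v,-u)$.*
- (ii) *If $\omega\in\mathcal D$, then $\Phi_{\sigma,\tau}'(\omega)$ is invertible if and only if $\mathrm{Id}+\sigma H_\tau(\omega)$ is. Furthermore, $\nabla_xl_\tau(\cdot,y+\tau u)$ has derivative $H_\tau(\omega)$ at $x$.*

*Proof.* (i) The inverse is given by $y=\operatorname{prox}_{\tau g^*}(b+\tau F(x))$ and $\zeta=y+F(x)+(b-y)/\tau$. Concavity is clear from the definition of $l_\tau$. Next, $l_\tau(x,b)-f_0(x)+\|b\|^2/(2\tau)$ is the Moreau envelope of $g$ with parameter $1/\tau$, evaluated at $F(x)+b/\tau$. The gradient of the envelope at this point is $y$, which gives the formula for $\nabla l_\tau$.

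(ii) By (2.1) and (2.2), the equation $\dot y+\tau\dot u=0$ determines $\dot\zeta$ from $\dot x$ and yields $\dot v=H_\tau(\omega)\dot x$. This proves the first claim. In particular, $\Phi_{0,\tau}^{-1}$ is differentiable at $\Phi_{0,\tau}(\omega)$. The second claim follows by applying the chain rule to $\nabla_xl_\tau=v\circ\Phi_{0,\tau}^{-1}$. ∎

In general $H_\tau$ is discontinuous in $\omega$, so its index cannot be followed by continuity of eigenvalues. We use critical groups instead, as Guerra and Tione [10] did in their proof of Šverák's conjecture on the index of Lipschitz gradients.

Let $\theta$ be a $C^1$ function on $\mathbb R^N$ with $\theta(0)=0$, and suppose that $0$ is its only critical point in a ball $O$ centered at $0$. Its critical group $C_j(\theta)$ is the $j$th singular homology group of the pair $(O\cap\{\theta\le0\},\,(O\cap\{\theta\le0\})\smallsetminus\{0\})$. It does not depend on $O$.

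**LEMMA 2.2.** *Let $\theta$ and $O$ be as above.*

- (i) *Every function with the same properties which is close enough to $\theta$ in $C^1(O)$ has the same critical groups.*
- (ii) *If $\nabla\theta$ has at $0$ an invertible derivative $H$ with $k$ negative eigenvalues, then $C_j(\theta)\ne0$ if and only if $j=k$.*
- (iii) *If $0$ is a local minimizer of $\theta$, then $C_0(\theta)\ne0$.*

*Proof.* Item (i) is [10, Corollary 4.10]; see also [16, Chapter 8]. In (ii), the convex combinations of $\theta$ and $h\mapsto\langle Hh,h\rangle/2$ have gradient $Hh+o(\|h\|)$, uniformly. Hence (i) reduces the claim to the classical case of a quadratic form. In (iii), the minimum is strict, and the pair is $(\{0\},\varnothing)$ for small $O$. ∎

The next fact belongs to the theory of Sobolev homeomorphisms [7]. We include a short proof.

**LEMMA 2.3.** *Let $\Phi\colon\Omega\to\mathbb R^n$ be Lipschitz and injective on an open ball $\Omega\subset\mathbb R^n$, and suppose that $\|(\Phi')^{-1}\|\le\kappa<+\infty$ almost everywhere. Then $\Phi(\Omega)$ is open and $\Psi=\Phi^{-1}$ is locally Lipschitz.*

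*Proof.* By invariance of domain, $\Phi$ is a homeomorphism onto an open set. Its local degree is a constant $s=\pm1$, so $\operatorname{sign}\det\Phi'=s$ almost everywhere. Take $\phi\in C_c^\infty(\Phi(\Omega))$ and set $\psi=\phi\circ\Phi$. The change of variables formula and Piola's identity $\operatorname{div}\operatorname{cof}\Phi'=0$ give

$$\int\Psi_i\nabla\phi=s\int\omega_i(\operatorname{cof}\Phi')\nabla\psi\,d\omega=-s\int\psi\,(\operatorname{cof}\Phi')e_i\,d\omega=-\int\phi\,(\Phi'\circ\Psi)^{-\top}e_i.$$

Hence the distributional derivative of the continuous mapping $\Psi$ is bounded by $\kappa$. ∎

## 3. Uniqueness of proximal steps.

Our first main result requires neither optimality of $\bar x$ nor any further assumption on $g$.

**THEOREM 3.1.** *For every $\rho>0$, the following are equivalent:*

- (i) $(\mathrm C_\rho)$ *holds.*
- (ii) $(\mathrm U_\rho)$ *holds.*
- (iii) *There exist an integer $k$, a number $\gamma>\rho$, and an open ball $\Omega$ centered at $\bar\omega$ such that $\Phi_{\gamma,\gamma}$ is injective on $\Omega$ and*
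$$(\forall\omega\in\Omega\cap\mathcal D)(\forall\tau>\rho)\quad H_\tau(\omega)\in\mathcal S_{k,\rho}.\tag{3.1}$$

Since $\mathcal D$ is dense, $k$ depends neither on $\rho$ nor on $\Omega$. We call it the *index* of $\bar p$.

*Proof.* (i)⇒(ii). Any two points of $U\cap\operatorname{gph}L$ satisfy

$$\langle\Delta w,\Delta p\rangle\ge-\rho\|\Delta w\|^2.\tag{3.2}$$

If they are steps with the same center and step sizes, then $\Delta x=-\sigma\Delta v$ and $\Delta y=-\tau\Delta u$. Thus $(\sigma-\rho)\|\Delta v\|^2+(\tau-\rho)\|\Delta u\|^2\le0$, and the two points coincide.

(ii)⇒(iii). Choose an open ball $\Omega$ centered at $\bar\omega$ on which all the $\Phi_{\sigma,\tau}$ with $\sigma,\tau>\rho$ are injective. For $t=(\omega,\sigma,\tau)$ in the connected set $\Omega\times\,]\rho,+\infty[^2$, define

$$\theta_t(h)=l_\tau(x+h,y+\tau u)-l_\tau(x,y+\tau u)-\langle v,h\rangle+\frac{\|h\|^2}{2\sigma}.\tag{3.3}$$

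Both $\theta_t(h)$ and $\nabla\theta_t(h)$ are continuous in $(t,h)$. So is $\hat\omega=\Phi_{0,\tau}^{-1}(x+h,y+\tau u)$, which equals $\omega$ when $h=0$. Lemma 2.1(i) gives $\nabla\theta_t(h)=\hat v-v+h/\sigma$, whence

$$\nabla\theta_t(h)=0\quad\Leftrightarrow\quad\Phi_{\sigma,\tau}(\hat\omega)=\Phi_{\sigma,\tau}(\omega).$$

Consequently $0$ is the only critical point of $\theta_t$ in a ball whose radius is locally uniform in $t$. By Lemma 2.2(i), the critical groups of $\theta_t$ do not depend on $t$.

Now fix $\omega\in\Omega\cap\mathcal D$ and $\tau>\rho$. The derivative of $\nabla\theta_t$ at $0$ is $H_\tau(\omega)+\sigma^{-1}\mathrm{Id}$, which is invertible for all but finitely many $\sigma$. By Lemma 2.2(ii), exactly one critical group is nonzero, and its degree $k$ is independent of $t$. Moreover, for all but finitely many $\sigma>\rho$, the matrix $H_\tau(\omega)$ has exactly $k$ eigenvalues below $-1/\sigma$. Letting $\sigma\to+\infty$ shows that it has exactly $k$ negative eigenvalues. Letting $\sigma\downarrow\rho$ shows that these are at most $-1/\rho$.

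(iii)⇒(i). Fix $\omega\in\Omega\cap\mathcal D$. We first show that the derivatives (2.2) satisfy

$$\langle\dot w,\dot p\rangle\ge-\rho\|\dot w\|^2.\tag{3.4}$$

By (3.1) and Lemma 2.1(ii), $\Phi_{\sigma,\tau}'(\omega)$ is invertible for all $\sigma,\tau>\rho$. Take $\eta>\rho$ and let $M=w'(\omega)\Phi_{\eta,\eta}'(\omega)^{-1}$, with blocks $(M_{ij})_{1\le i,j\le2}$. Thus $M$ sends $(a,b)=(\dot x+\eta\dot v,\dot y+\eta\dot u)$ to $(\dot v,\dot u)$. For two directions $\dot\omega_1$ and $\dot\omega_2$, (2.2) yields

$$\langle\dot v_1,\dot x_2\rangle+\langle\dot y_1,\dot u_2\rangle=\langle\nabla^2_{xx}l(x,y)\dot x_1,\dot x_2\rangle+\langle Q\dot\zeta_1,(\mathrm{Id}-Q)\dot\zeta_2\rangle.$$

This bilinear form is symmetric, and hence so is $\langle\dot v_1,a_2\rangle+\langle b_1,\dot u_2\rangle$. In other words, $M_{11}$ and $M_{22}$ are symmetric and $M_{21}=-M_{12}^\top$.

For every $s>0$, the matrix

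$$\Phi_{\eta+s,\eta}'(\omega)\,\Phi_{\eta,\eta}'(\omega)^{-1}=\begin{pmatrix}\mathrm{Id}+sM_{11}&sM_{12}\\0&\mathrm{Id}\end{pmatrix}$$

is invertible. Therefore $M_{11}\succeq0$. Using $\Phi_{\eta,\eta+s}$ instead, we get $M_{22}\succeq0$. Thus $M$ is monotone, that is, $\langle\dot w,\dot p+\eta\dot w\rangle\ge0$. Letting $\eta\downarrow\rho$ gives (3.4).

Next, set $\Phi=\Phi_{\gamma,\gamma}|_\Omega$ and $\beta=\gamma-\rho$. Then (3.4) reads

$$\beta\|\dot w\|^2\le\langle\dot w,\Phi'(\omega)\dot\omega\rangle.\tag{3.5}$$

It follows that $\dot w$, then $\dot p=\Phi'(\omega)\dot\omega-\gamma\dot w$, and finally $\dot\omega=(\dot x,\dot y+\dot u+F'(x)\dot x)$ are bounded in norm by a constant multiple of $\|\Phi'(\omega)\dot\omega\|$, uniformly on $\Omega\cap\mathcal D$. By Lemma 2.3, the mapping

$$R=\mathrm{Id}-2\beta\,w\circ\Phi^{-1}$$

is locally Lipschitz on the open set $\Phi(\Omega)$. The subset $\Phi(\Omega\cap\mathcal D)$ has full measure, and $\|R'\|\le1$ on it by (3.5). Hence $R$ is nonexpansive on a closed ball $B\subset\Phi(\Omega)$ centered at $\Phi(\bar\omega)$.

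The operator $T=(\mathrm{Id}-R\circ P_B)/2$ is firmly nonexpansive on $\mathcal H$, and it equals $\beta\,w\circ\Phi^{-1}$ on $B$. Define $\bar L$ by

$$\operatorname{gph}\bar L=\big\{(c-\gamma\beta^{-1}Tc,\;\beta^{-1}Tc)\mid c\in\mathcal H\big\}.$$

The graph of $\bar L^{-1}+\rho\,\mathrm{Id}$ is $\{(\beta^{-1}Tc,\,c-Tc)\mid c\in\mathcal H\}$, so this operator is maximal monotone by Minty's theorem. Finally, let $U$ be the open set of pairs $(p,w)$ such that $p+\gamma w\in\operatorname{int}B$ and $\pi(p,w)\in\Omega$. A pair in $U$ belongs to either of $\operatorname{gph}L$ and $\operatorname{gph}\bar L$ exactly when it is the point of $\operatorname{gph}L$ with parameter $\Phi^{-1}(p+\gamma w)$. This proves (i). ∎

Combining Theorem 3.1 with the argument of [4, Theorem 3.1], we obtain convergence from uniqueness alone.

**COROLLARY 3.2.** *Suppose that $(\mathrm U_\rho)$ holds, that $\inf_n\gamma_n>\rho$, and that $\mu_n=\lambda_n/(1-\rho/\gamma_n)$ stays in $[\varepsilon,2-\varepsilon]$ for some $\varepsilon\in\,]0,1[$. Then there exist $\delta>0$ and a closed ball $B$ centered at $\bar p$ such that, if $\|p_0-\bar p\|+\sum_n\|e_n\|\le\delta$, the recursion*

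$$p_{n+\frac12}\in B,\qquad e_n\in p_{n+\frac12}-p_n+\gamma_nLp_{n+\frac12},\qquad p_{n+1}=p_n+\lambda_n(p_{n+\frac12}-p_n)$$

*has exactly one orbit, and this orbit converges to a KKT point.*

*Proof.* Take $\bar L$ and $U$ as in $(\mathrm C_\rho)$. Set $A=(\bar L^{-1}+\rho\,\mathrm{Id})^{-1}$, $T_n=(\mathrm{Id}+(\gamma_n-\rho)A)^{-1}$, $\alpha_n=1-\rho/\gamma_n$, and $\alpha=\inf_n\alpha_n>0$. By [4, Lemma 2.4],

$$(\mathrm{Id}+\gamma_n\bar L)^{-1}=\mathrm{Id}+\alpha_n^{-1}(T_n-\mathrm{Id}).$$

This mapping is $(2/\alpha_n)$-Lipschitz and fixes $\bar p$. The unrestricted recursion for $\bar L$ therefore has a unique orbit, which satisfies

$$p_{n+1}=p_n+\mu_n(T_np_n-p_n)+\hat e_n,\qquad\|\hat e_n\|\le4\|e_n\|.$$

This is the relaxed proximal point algorithm with summable errors for the maximal monotone operator $A$. It converges to a point of $A^{-1}(0)=\bar L^{-1}(0)$ [4, Theorem 1.2]. Since $\mathrm{Id}+\mu_n(T_n-\mathrm{Id})$ is nonexpansive, we also have

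$$\|p_n-\bar p\|\le4\delta,\qquad\|p_n+e_n-\bar p\|\le5\delta,\qquad\|p_{n+\frac12}-\bar p\|\le10\delta/\alpha.$$

Choose $B=B(\bar p;\eta)$ with $B\times B(0;2\eta/\rho)\subset U$, and let $\delta=\alpha\eta/10$. At every iteration, the inclusions for $L$ and $\bar L$ then have the same solutions in $B$, and the limit is a zero of $L$. ∎

**COROLLARY 3.3.** *Let $\rho>0$, and suppose that every point of $\mathcal H$ has a neighborhood on which all the mappings $(\Phi_{\sigma,\tau})_{\sigma,\tau>\rho}$ are injective. Then $L^{-1}+\rho\,\mathrm{Id}$ is maximal monotone. In particular, the set of KKT points is convex, and Corollary 3.2 holds with $B=\mathcal H$, any $p_0$, and any absolutely summable errors.*

*Proof.* Fix $\gamma>\rho$. The proof of Theorem 3.1 did not use the equality $w(\bar\omega)=0$. Thus $\Phi=\Phi_{\gamma,\gamma}$ is a local homeomorphism, and $R$ is locally nonexpansive for each local inverse of $\Phi$.

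Let $\omega\colon[0,1[\,\to\mathcal H$ be continuous with $\Phi\circ\omega$ affine. Then $w\circ\omega$ and $p\circ\omega$ are Lipschitz. Applying $\pi$, we see that $\omega(t)$ converges as $t\uparrow1$. Hence line segments can be lifted through $\Phi$, and a local homeomorphism of $\mathcal H$ with this property is a bijection [18]. It follows that $R$ is nonexpansive on $\mathcal H$, and we may take $\bar L=L$ and $U=\mathcal H^2$ above. ∎

It is essential that the two step sizes in $(\mathrm U_\rho)$ vary independently.

*Example* 3.4. Minimize $x_1x_2$ subject to $x_1=0$. Here $L(x_1,x_2,y)=(x_2+y,x_1,-x_1)$ is linear and $L^3=0$. Hence all steps with $\sigma=\tau=\gamma$ exist and are unique. However,

$$(\mathrm{Id}+\gamma L)^{-n}=\mathrm{Id}-n\gamma L+\tfrac12n(n+1)\gamma^2L^2,$$

so the iterates are unbounded unless they start at a KKT point. By Corollary 3.2, $(\mathrm C_\rho)$ fails for every $\rho$.

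*Remark* 3.5.

- The proof of (i)⇒(ii) uses only (3.2). For KKT operators, local maximality is therefore automatic.
- In Example 3.4 all eigenvalues of $L$ vanish. Thus the location of the Jacobian's eigenvalues, as considered in [9], does not by itself decide cohypomonotonicity.
- Local-to-global results for monotone operators, which assume local monotonicity where Corollary 3.3 assumes only injectivity, can be found in [12].

## 4. Local minimizers.

We first identify the case of index zero.

**PROPOSITION 4.1.** *$(\mathrm V_\rho)$ holds if and only if $(\mathrm C_\rho)$ holds and $\bar p$ has index $0$.*

*Proof.* Under $(\mathrm V_\rho)$, the function $l_\rho$ is convex-concave near $\bar p$. Hence $(\nabla_xl_\rho,-\nabla_bl_\rho)$ is monotone there. By Lemma 2.1(i), this means that

$$\langle\Delta v,\Delta x\rangle+\langle\Delta u,\Delta y+\rho\Delta u\rangle\ge0$$

near $\bar\omega$. This gives (3.2), and therefore $(\mathrm C_\rho)$. Lemma 2.1(ii) yields $H_\tau\succeq H_\rho\succeq0$ near $\bar\omega$ for $\tau>\rho$, so the index is $0$.

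Conversely, (3.1) with $k=0$ gives $H_\rho\succeq0$ on $\Omega\cap\mathcal D$. The set $\Phi_{0,\rho}(\Omega)$ contains a product of balls $X\times Y$ around $\bar p$, and $\Phi_{0,\rho}$ preserves null sets. By Lemma 2.1(ii) and Fubini's theorem, for almost every $b\in Y$, the Lipschitz mapping $\nabla_xl_\rho(\cdot,b)$ has a positive semidefinite derivative almost everywhere on $X$. Thus $l_\rho(\cdot,b)$ is convex on $X$ for almost every $b\in Y$ and, by continuity, for every $b\in Y$. ∎

Following Lewis [15], $g$ is *$C^2$-partly smooth* at $\bar z$ if there is a $C^2$ submanifold $\mathcal M\ni\bar z$ such that:

- $g|_{\mathcal M}$ is finite and $C^2$;
- the affine hull of $\partial g(\bar z)$ is a translate of the normal space to $\mathcal M$ at $\bar z$;
- the restriction of $\partial g$ to $\mathcal M$ is inner semicontinuous at $\bar z$.

Polyhedral functions, indicator functions of second order and semidefinite cones, and their separable sums have this property throughout their domains [5, 15].

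**THEOREM 4.2.** *Suppose that $\bar x$ is a local minimizer of (1.1) and that one of the following holds:*

- (a) *$g$ is $C^2$-partly smooth at $F(\bar x)$.*
- (b) *$\bar y$ is the only multiplier associated with $\bar x$.*

*Then, for every $\rho>0$, the properties $(\mathrm C_\rho)$, $(\mathrm U_\rho)$, and $(\mathrm V_\rho)$ are equivalent.*

In case (a) there is no constraint qualification, so a direction of negative curvature need not be tangent to a feasible arc. We shall construct such an arc from the constancy of the index.

*Proof.* By Theorem 3.1 and Proposition 4.1, it suffices to assume $(\mathrm C_\rho)$ and to prove that $k=0$ in (3.1).

*Case* (a). *Step 1: the matrices $W_\tau$ along $\mathcal M$.* Near $\bar z$, write $\mathcal M=\Xi^{-1}(0)$, where $\Xi$ is a $C^2$ submersion into $\mathbb R^s$, and let $T_z=\ker\Xi'(z)$. Let $g_0$ be a $C^2$ function which agrees with $g$ on $\mathcal M$, and set $g_\mu=g_0+\langle\mu,\Xi\rangle$ for $\mu\in\mathbb R^s$.

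If $z\in\mathcal M$ and $y\in\partial g(z)$, then $z$ minimizes $g_0-\langle y,\cdot\rangle$ on $\mathcal M$. Hence $y=\nabla g_\mu(z)$ for a unique $\mu$. In particular, we may choose $g_0$ so that $\nabla g_0(\bar z)=\bar y$. The sets

$$\Lambda(z)=\{\mu\in\mathbb R^s\mid\nabla g_\mu(z)\in\partial g(z)\},\qquad z\in\mathcal M,$$

are convex. By partial smoothness, $\Lambda$ is inner semicontinuous at $\bar z$ and $\operatorname{int}\Lambda(\bar z)\ne\varnothing$. Since $0\in\Lambda(\bar z)$, this interior contains points arbitrarily close to $0$.

Call a pair $(z,\mu)$ *interior* if it lies in the interior of $\operatorname{gph}\Lambda$ relative to $\mathcal M\times\mathbb R^s$. If $\mu\in\operatorname{int}\Lambda(\bar z)$, then $(\bar z,\mu)$ is interior. To see this, apply inner semicontinuity to the vertices of a simplex in $\Lambda(\bar z)$ which has $\mu$ in its interior.

Let $(z,\mu)$ be interior, and set $y=\nabla g_\mu(z)$ and $A=\nabla^2g_\mu(z)$. Near this pair, the $C^1$ mapping $(z,\mu)\mapsto(z,\nabla g_\mu(z))$ takes its values in $\operatorname{gph}\partial g$. Its derivative is injective and has the $m$-dimensional range

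$$\{(\dot z,\dot y)\mid\dot z\in T_z,\ \dot y-A\dot z\in T_z^\perp\}.\tag{4.1}$$

Since $\partial g$ is monotone, $\langle\dot z,\dot y\rangle=\langle A\dot z,\dot z\rangle\ge0$ on this subspace. Hence $(\dot z,\dot y)\mapsto\dot z+\dot y$ is injective on it. By the inverse function theorem, $\operatorname{prox}_{g^*}$ is $C^1$ near $\zeta=z+y$, and (4.1) is the set of all pairs $((\mathrm{Id}-Q)\dot\zeta,Q\dot\zeta)$.

The equation in (2.1) thus says that $\dot y=\tau(d-\dot z)$ for a pair in (4.1). This is the optimality condition for the following convex problem, and taking the scalar product of $\dot y$ with $d=\dot z+(d-\dot z)$ gives its value:

$$\langle W_\tau d,d\rangle=\min_{\dot z\in T_z}\big(\langle A\dot z,\dot z\rangle+\tau\|d-\dot z\|^2\big).\tag{4.2}$$

*Step 2: letting $\tau\to+\infty$.* Define

$$E_{x,z}=\{h\mid F'(x)h\in T_z\},\qquad q_{x,z,\mu}(h)=\langle\nabla^2_{xx}l(x,y)h,h\rangle+\langle AF'(x)h,F'(x)h\rangle.$$

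Suppose that $(z,\mu)$ is interior and that $(x,z,\mu)$ is close enough to $(\bar x,\bar z,0)$ to have $\omega=(x,z+y)\in\Omega$. We claim the following:

- (A) $q_{x,z,\mu}$ is not negative definite on any $(k+1)$-dimensional subspace of $E_{x,z}$.
- (B) $q_{x,z,\mu}\le-\|\cdot\|^2/\rho$ on some $k$-dimensional subspace of $E_{x,z}$.

By (4.2), $\langle H_\tau(\omega)h,h\rangle\le q_{x,z,\mu}(h)$ for $h\in E_{x,z}$. Hence (A) follows from (3.1).

For (B), take $\tau_n\to+\infty$ such that the negative spectral subspaces of $H_{\tau_n}(\omega)$ converge to a $k$-dimensional subspace. Every $h$ in the limit is the limit of vectors $h_n$ such that $\langle H_{\tau_n}(\omega)h_n,h_n\rangle\le-\|h_n\|^2/\rho$. Let $\dot z_n$ be the minimizer in (4.2) for $\tau=\tau_n$ and $d=F'(x)h_n$. Since $\langle A\dot z_n,\dot z_n\rangle\ge0$, the sequence $\tau_n\|F'(x)h_n-\dot z_n\|^2$ is bounded. Thus $\dot z_n\to F'(x)h$ and $h\in E_{x,z}$. Dropping the penalty term and passing to the limit, we get (B).

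Now let $\phi=f_0+g_0\circ F$. Then $\nabla\phi(\bar x)=0$, and $q=q_{\bar x,\bar z,0}$ is the quadratic form of $\nabla^2\phi(\bar x)$. The projection $P_{\mathcal M}$ is single-valued and continuous near $\bar z$. Set

$$E(x)=E_{x,P_{\mathcal M}F(x)},\qquad E=E(\bar x),\qquad c=\frac1{4\rho}.$$

The mapping $x\mapsto E(x)$ has a closed graph near $\bar x$. Fix a sufficiently small $\mu\in\operatorname{int}\Lambda(\bar z)$. For $x$ near $\bar x$ and $z=P_{\mathcal M}F(x)$, the pair $(z,\mu)$ is interior and $|q_{x,z,\mu}-q|\le2c\|\cdot\|^2$. Therefore (B) shows that

$$q\le-2c\|\cdot\|^2\ \text{ on some $k$-dimensional subspace }G(x)\subset E(x).\tag{4.3}$$

On the other hand, apply (A) at $(\bar x,\bar z,\mu)$ and let $\mu\to0$ in $\operatorname{int}\Lambda(\bar z)$. We find that $q|_E$ has at most $k$ negative eigenvalues. By (4.3), it has exactly $k$. Let $E_-\subset E$ be its negative spectral subspace.

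*Step 3: a feasible descent arc.* Suppose that $k\ge1$, and take a unit vector $e\in E_-$. On $E_-^\perp$, the nonnegative quadratic form $d_E^2$ vanishes exactly on $E\cap E_-^\perp$, and there $q+c\|\cdot\|^2$ is positive definite. By Finsler's lemma, there exists $\kappa>0$ such that

$$\hat q=q+c\|\cdot\|^2+\kappa d_E^2$$

is positive definite on $E_-^\perp$. Consequently

$$Z=\{h\in e+E_-^\perp\mid\hat q(h)\le0\}$$

is compact and convex, and $q\le-c$ on $Z$.

For $x$ near $\bar x$, the closed graph property gives $\kappa d_E^2\le c\|\cdot\|^2$ on $E(x)$. With (4.3), this yields $\hat q\le0$ on $G(x)$, whence $G(x)\cap E_-^\perp=\{0\}$. Since $E_-^\perp$ has codimension $k$, the subspace $G(x)$ meets $e+E_-^\perp$. Thus $Z\cap E(x)\ne\varnothing$.

Near $\bar x$, the mapping $x\mapsto Z\cap E(x)$ is therefore upper semicontinuous with nonempty compact convex values. A differential inclusion with such a right-hand side has local solutions [1, Chapter 2, section 1]. Hence there is a Lipschitz arc such that

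$$x(0)=\bar x\quad\text{and}\quad x'(t)\in Z\cap E(x(t))\ \text{ for almost every small }t>0.$$

The gradient $\nabla d_{\mathcal M}^2(z)=2(z-P_{\mathcal M}z)$ is orthogonal to $T_{P_{\mathcal M}z}$. It follows that $d_{\mathcal M}^2(F(x(t)))$ has zero derivative almost everywhere, so $F(x(t))\in\mathcal M$. Moreover, $h_t=(x(t)-\bar x)/t$ lies in $Z$ by convexity. We conclude that

$$f_0(x(t))+g(F(x(t)))=\phi(\bar x+th_t)\le\phi(\bar x)-\frac c2t^2+o(t^2).$$

This contradicts the local optimality of $\bar x$.

*Case* (b). Let $\bar x$ be optimal on $B(\bar x;\delta)$, and fix $\sigma>\rho$. For $\tau>\rho$, let $x_\tau$ minimize $l_\tau(\cdot,\bar y)+\|\cdot-\bar x\|^2/(2\sigma)$ on this ball, and set $\omega_\tau=\Phi_{0,\tau}^{-1}(x_\tau,\bar y)$. Then

$$f_0(x_\tau)+g(z_\tau)-\langle\bar y,u_\tau\rangle+\frac\tau2\|u_\tau\|^2+\frac{\|x_\tau-\bar x\|^2}{2\sigma}\le f_0(\bar x)+g(\bar z).$$

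Since $\bar y\in\partial g(\bar z)$, the term $g(z_\tau)-\langle\bar y,u_\tau\rangle$ is bounded below. Hence $u_\tau\to0$ as $\tau\to+\infty$. Lower semicontinuity and the optimality of $\bar x$ then give $x_\tau\to\bar x$. Thus $z_\tau\to\bar z$ and, for large $\tau$, $v_\tau=(\bar x-x_\tau)/\sigma\to0$.

If $y_\tau$ were unbounded, then $y_\tau/\|y_\tau\|$ would cluster at a unit vector $d$ which is normal to $\operatorname{dom}g$ at $\bar z$ and satisfies $F'(\bar x)^\top d=0$. But then $\bar y+d$ would be a second multiplier. So $y_\tau$ is bounded. Its cluster points are multipliers, and therefore $\omega_\tau\to\bar\omega$.

For large $\tau$ we have $\Phi_{\sigma,\tau}(\omega_\tau)=\bar p=\Phi_{\sigma,\tau}(\bar\omega)$, and $(\mathrm U_\rho)$ forces $x_\tau=\bar x$. Hence $0$ is a local minimizer of the function (3.3) with $t=(\bar\omega,\sigma,\tau)$. Lemma 2.2(iii) gives $k=0$. ∎

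Without (a) or (b), the theorem fails even when $g$ is Lipschitz and the objective grows quadratically.

*Example* 4.3. Let $\psi(y)=y_1^2/(2\sqrt{y_2})$ on $[-1,1]\times[1/100,4]$, and $\psi=+\infty$ elsewhere. This function is convex, and $g=\psi^*$ is Lipschitz on $\mathbb R^2$. Take $N=1$, $f_0(x)=-x^2/2$, and $F(x)=(x,0)$. For $|x|\le1/2$ we have $g(x,0)=x^2$, so the objective equals $x^2/2$ there.

Consider the KKT point $\bar x=0$, $\bar y=(0,1/64)$. Near it,

$$L(x,y)=\big(y_1-x,\ \nabla\psi(y)-(x,0)\big).$$

Near $\bar y$, the Hessian of $\psi(y)-y_1^2$ has first diagonal entry $y_2^{-1/2}-2>0$ and determinant $y_1^2(1-6\sqrt{y_2})/(8y_2^3)\ge0$. Hence this function is convex there, and

$$\langle\Delta w,\Delta p\rangle\ge-(\Delta x)^2+2(\Delta y_1)^2\ge-2(\Delta y_1-\Delta x)^2\ge-2\|\Delta w\|^2.$$

Thus $(\mathrm C_2)$ holds. However, $H_\tau(\bar\omega)=-1+\tau/(1+8\tau)<0$ for every $\tau>0$. The index is $1$, and $(\mathrm V_\rho)$ fails at $\bar p$ for every $\rho$.

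## 5. Nonlinear programming application.

Let $F=(f_1,\dots,f_m)$, and let $g$ be the indicator function of $\{0\}^r\times\mathbb R_-^{m-r}$. Then $\operatorname{prox}_{g^*}$ is the projection onto $K^*=\mathbb R^r\times\mathbb R_+^{m-r}$. Set

$$I=\{i\mid f_i(\bar x)=0\},\qquad J(y)=\{1,\dots,r\}\cup\{i>r\mid y_i>0\},\qquad I^+=J(\bar y),$$

where $i$ ranges over $\{1,\dots,m\}$. Let $Y=\{y\in K^*\mid y_i=0\text{ for }i\notin I\}$ and, for an index set $J$, define

$$H_\tau^J(x,y)=\nabla^2_{xx}l(x,y)+\tau\sum_{i\in J}\nabla f_i(x)\nabla f_i(x)^\top.$$

The strong second order sufficient condition says that $\nabla^2_{xx}l(\bar p)$ is positive definite on the orthogonal complement of $\{\nabla f_i(\bar x)\}_{i\in I^+}$. No constraint qualification is assumed below.

**THEOREM 5.1.** *Let $\rho>0$.*

- (i) *$(\mathrm C_\rho)$ holds with index $k$ if and only if $\bar p$ has a neighborhood $O$ in $\mathbb R^N\times Y$ such that*
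$$(\forall(x,y)\in O)(\forall\tau>\rho)\quad H_\tau^{J(y)}(x,y)\in\mathcal S_{k,\rho}.\tag{5.1}$$
- (ii) *If $\bar x$ is a local minimizer, then $(\mathrm C_\rho)$ holds if and only if $H_\rho^{J(y)}(x,y)\succeq0$ for all $(x,y)\in\mathbb R^N\times Y$ near $\bar p$.*
- (iii) *Under the strong second order sufficient condition, $(\mathrm C_\rho)$ holds if $\rho>\bar\rho$ and fails if $\rho<\bar\rho$, where*
$$\bar\rho=\min\{\tau\ge0\mid H_\tau^{I^+}(\bar p)\succeq0\}.$$

*Proof.* (i) Here $\omega\in\mathcal D$ means that $\zeta_i\ne0$ for all $i>r$. In that case $Q$ is the coordinate projection associated with $J(y)$, so $W_\tau=\tau Q$ and $H_\tau(\omega)=H_\tau^{J(y)}(x,y)$. Points of $\mathcal D$ near $\bar\omega$ have $y\in Y$, and every $(x,y)\in\mathbb R^N\times Y$ near $\bar p$ arises from such a point. Thus (5.1) is a restatement of (3.1). By Theorem 3.1, it remains to show that (5.1) makes $\Phi_{\gamma,\gamma}$ injective near $\bar\omega$ for a given $\gamma>\rho$.

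The set $\mathcal S_{k,\rho}$ is closed, and $\bar y$ is a limit of points $y\in Y$ with $J(y)=I$. Hence $\mathcal S_{k,\rho}$ contains both $H_\gamma^{I^+}(\bar p)$ and $H_\gamma^I(\bar p)$. Monotonicity of eigenvalues gives

$$H_\gamma^{I^+}(\bar p)\preceq H\preceq H_\gamma^I(\bar p)\quad\Rightarrow\quad H\in\mathcal S_{k,\rho}.\tag{5.2}$$

Suppose that $\omega_n\ne\hat\omega_n$ both tend to $\bar\omega$ and have the same image $(a_n,b_n)$ under $\Phi_{\gamma,\gamma}$. Then $x_n\ne\hat x_n$ by Lemma 2.1(i). We have $y_n=P_{K^*}(b_n+\gamma F(x_n))$, and likewise for $\hat y_n$. Therefore

$$y_{n,i}-\hat y_{n,i}=\gamma\vartheta_{n,i}\big(f_i(x_n)-f_i(\hat x_n)\big),\qquad\vartheta_{n,i}\in[0,1].$$

For large $n$, we may take $\vartheta_{n,i}=1$ when $i\in I^+$ and $\vartheta_{n,i}=0$ when $i\notin I$. Divide the equality $x_n-\hat x_n+\gamma(v_n-\hat v_n)=0$ by $\|x_n-\hat x_n\|$ and pass to the limit along a subsequence. We obtain a unit vector $h$ such that $h+\gamma Hh=0$, where

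$$H=\nabla^2_{xx}l(\bar p)+\gamma\sum_{i=1}^m\vartheta_i\nabla f_i(\bar x)\nabla f_i(\bar x)^\top$$

lies between the two matrices in (5.2). This is impossible, since $-1/\gamma\in\,]-1/\rho,0[$.

(ii) By Theorem 4.2(a) and Proposition 4.1, the index must be $0$. For $k=0$, (5.1) is the stated condition.

(iii) Here $\bar x$ is a local minimizer, and $\bar\rho$ is finite by Finsler's lemma. Let $\rho>\bar\rho$. Then $H_\rho^{I^+}(\bar p)\succeq0$, and any vector $h$ in its kernel is orthogonal to $\nabla f_i(\bar x)$ for all $i\in I^+$. The second order condition forces $h=0$, so this matrix is positive definite. Since $J(y)\supset I^+$ near $\bar y$, the condition in (ii) holds. If $\rho<\bar\rho$, that condition fails at $\bar p$. ∎

*Remark* 5.2.

(i) Theorem 5.1(iii) identifies the threshold for the constant left unspecified in [4, Remark 4.4(i)]. Corollary 3.2 then gives explicit ranges for $\gamma_n$ and $\lambda_n$. Convergence of multiplier methods under this second order condition, without linear independence, is known [22].

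(ii) Cohypomonotonicity can fail at well-behaved minimizers. For the minimization of $x_1^2+4x_1x_2+x_2^2$ over $\mathbb R_+^2$, the origin satisfies linear independence and the ordinary second order sufficient condition. Yet $I^+=\varnothing$ and the Hessian is indefinite, so $(\mathrm C_\rho)$ fails for every $\rho$.

(iii) A positive index can occur without strong regularity. For the minimization of $-x_1^2/2+x_2^4$ subject to $x_2\le0$ and $x_2^2\le0$, condition (5.1) holds at $\bar p=0$ with $k=\rho=1$. By Theorem 4.2, a KKT point of a nonlinear program which is cohypomonotone but not variationally sufficient is never a local minimizer.
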